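\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof}.\ }{\hfill$\Box$\par\medskip}

\newcommand{\lv}{\operatorname{lv}}
\newcommand{\Port}{\operatorname{Port}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Fork}{\operatorname{Fork}}
\newcommand{\Switch}{\operatorname{Switch}}
\newcommand{\Lad}{\operatorname{Lad}}

\title{Optimal Coarse Correlated Equilibria Are PSPACE-Hard\\
in Perfect-Information Games on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Celli, Coniglio, and Gatti showed that a welfare-maximizing normal-form coarse correlated equilibrium (NFCCE) of a two-player game without chance moves can be found in time polynomial in the size of the game tree. Their oracle enumerates the leaves. We ask whether this can be avoided when identical subtrees are merged and the game is given as an acyclic graph.
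We prove that computing the optimal welfare is then \textsf{PSPACE}-hard, even with two players, perfect information, no chance, and integer terminal payoffs at most linear in the size of the graph. It is hard even to tell whether some NFCCE attains the largest welfare of any leaf or every NFCCE ends the game at the first move. Under the Exponential Time Hypothesis, the dependence on the number of leaves can be improved only in the exponent.
These bounds concern exact and exponentially precise equilibria. With an error $\varepsilon$ given in binary, we show that the problem is \textsf{PSPACE}-complete. In the same games, extensive-form correlated equilibria are known to be optimizable in time polynomial in the size of the graph and in $\log(1/\varepsilon)$.
\end{abstract}

\section{Introduction}
A mediator can steer self-interested agents toward outcomes that they could not reach by randomizing independently. In a \emph{correlated equilibrium} \citep{aumann}, each player sees her recommendation and then decides whether to obey. In a \emph{coarse correlated equilibrium} \citep{moulin}, she decides before seeing it. The second notion imposes fewer constraints, and it is usually the easier one to compute.

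Sequential games offer several examples of this pattern. With two players and no chance moves, finding an optimal \emph{Normal-Form Correlated Equilibrium} is \textsf{NP}-hard. An optimal \emph{Extensive-Form Correlated Equilibrium} (EFCE) can be found efficiently, but it needs a mediator who keeps sending messages during play \citep{vsf}. \citet{ccg} proposed the \emph{Normal-Form Coarse Correlated Equilibrium} (NFCCE), which needs no such messages, and showed how to optimize over it in polynomial time in the same games. Their separation oracle goes through the leaves of the tree and solves two constrained best-response problems for each.

Later work has mapped the limits of this result for games given as trees. It extends to public chance moves \citep{fs}. With arbitrary chance moves or a third player, the problem is \textsf{NP}-hard, even to approximate \citep{ccg,fbs,cmbg}, although its decision version always lies in \textsf{NP} \citep{chps}. \citet{zfcs} give a parameterization under which the correlation plans of NFCCEs are easier to optimize over than those of EFCEs, unless $\mathsf{FPT}=\mathsf{W}[1]$.

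In many games, different histories lead to the same position, and the graph of positions is exponentially smaller than the tree. Backward induction runs on the graph directly. So does the algorithm of \citet{zcc}: in a two-player acyclic game of perfect information, it finds an $\varepsilon$-optimal $\varepsilon$-EFCE in time polynomial in the size of the graph and in $\log(1/\varepsilon)$. We know of neither such an algorithm nor a hardness result for optimal NFCCEs of these games. The lower bounds of \citet{bl} are for succinct games with many players. Those for Markov games concern equilibria of a restricted form, namely stationary \citep{dgz}, sparse \citep{fgk}, or independent across states \citep{markov}.

\subsection{Original Contributions}
We show that the theorem of \citet{ccg} does not extend from trees to graphs unless $\mathsf{P}=\mathsf{PSPACE}$. All our results are for two players, perfect information, no chance, and two moves per position. Let $n$ be the number of positions and $L$ the set of leaves of the unfolded tree.

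We prove that computing the optimal welfare of an NFCCE is \textsf{PSPACE}-hard with integer payoffs of magnitude $O(n)$ (Theorem~\ref{th:hard}). With polynomially bounded nonnegative payoffs, so is approximating that value within any fixed power of $n$ (Corollary~\ref{cor:apx}). Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $|L|^{o(1)}\operatorname{poly}(n)$, so the bound $|L|^{O(1)}$ given by leaf enumeration is tight up to the exponent (Corollary~\ref{cor:eth}). We then give a polynomial-space algorithm for the version with an error $\varepsilon$ written in binary, which is therefore \textsf{PSPACE}-complete (Theorem~\ref{th:space}). In view of \citet{zcc}, the usual order of difficulty is reversed at this precision: unless $\mathsf{P}=\mathsf{PSPACE}$, the NFCCE is harder to optimize than the EFCE.

The hardness comes from coarseness itself. A player who refuses the mediator's offer does not learn which path was drawn, and she can be punished as soon as she leaves it. The mediator therefore deters her by spreading probability over many paths, much as current spreads in a network of resistors. We build games that multiply one linear statistic of this flow by a chosen integer and divide another by it. The equality case of the inequality between arithmetic and geometric means then tests whether a product of chosen integers hits a target.

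Several ingredients are borrowed. Our multipliers are the matched ladder attenuators of circuit theory. The encoding of formulas is a multiplicative form of quantified subset sum \citep{travers,fj}, with primes used as for \textsf{Subset Product} \citep{gj}. Randomization also stands in for a universal quantifier in hardness proofs for Markov decision processes, such as that of \citet{hk}. Punishing maximally off the recommended path is standard \citep[see][]{zcc}, and \citet{cmbg} use outside options to widen a welfare gap. Our upper bound starts from a bounded form of the dual program of \citet{ccg}.

\section{Preliminaries}

\subsection{Game Representations}
A \emph{graph game} $G$ is a rooted directed acyclic graph with $n$ vertices, called \emph{positions}. Each sink carries rational payoffs $(u_1,u_2)$. Every other position belongs to Player~1 or Player~2 and has two outgoing moves, which may lead to the same position. A \emph{play} is a sequence of moves from the root to a sink.

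Unfolding $G$ gives a perfect-information tree $\Gamma(G)$ without chance moves, whose set of leaves $L$ is the set of plays. A \emph{plan} $p_i$ of player $i$ selects a move at each of her nodes in $\Gamma(G)$. Plans may thus depend on the whole history, and $G$ is only a short description of $\Gamma(G)$. We write $u_i(p_1,p_2)$ for the payoff of player $i$ at the resulting leaf.

\subsection{Coarse Correlation in Graph Games}
Let $\sigma$ be a distribution over pairs of plans. Its \emph{welfare} is $\mathrm{SW}(\sigma)=\mathbb{E}_\sigma[u_1+u_2]$, and the \emph{gain} of player $i$ is
\[
\mathrm{gain}_i(\sigma)=\max_{p_i'}\ \mathbb{E}_{(p_1,p_2)\sim\sigma}\big[u_i(p_i',p_{-i})-u_i(p_i,p_{-i})\big].
\]
\begin{definition}
The distribution $\sigma$ is an $\varepsilon$-NFCCE of $G$ if both gains are at most $\varepsilon$. An NFCCE is a $0$-NFCCE.
\end{definition}
For $\varepsilon=0$, this is the notion of \citet{ccg} applied to $\Gamma(G)$. Backward induction always provides one. An optimal NFCCE may have exponential support, so we ask only about its value.
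\begin{definition}
An instance of \textsf{Gap-NFCCE-SW} consists of a graph game and rationals $\theta$ and $\varepsilon>0$, written in binary. It must be accepted if some NFCCE has welfare at least $\theta$. It must be rejected if no $\varepsilon$-NFCCE has welfare at least $\theta-\varepsilon$. Otherwise, either answer is allowed.
\end{definition}
Any algorithm that computes the optimal welfare exactly also solves this problem.

\section{Complexity of an Optimal NFCCE on a Graph}
We first describe a family of games in which the best deviation of Player~1 obeys a simple recursion. We then use them to multiply integers and to evaluate a quantified formula. The incentives of Player~2 enter only in the last step.

\subsection{Network Formulation}
Let $K$ be a positive integer, to be fixed later. A \emph{network} is a graph game built by the following rules. We identify it with its root $v$ and give it an integer \emph{level} $\lv(v)$.
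\begin{itemize}
\item A \emph{port} $\Port(h,e)$ has level $h\ge1$ and a \emph{label} $e\in\{-1,0,1\}$. Player~1 either \emph{complies}, with payoffs $(e,-e)$, or \emph{grabs}, with payoffs $(h,-K)$.
\item A \emph{resistor} $\Res_d(v)$, for an integer $d\ge1$, has level $h=\lv(v)-d$. Player~2 either continues to $v$ or \emph{punishes}, with payoffs $(h,-K)$.
\item If $v_0$ and $v_1$ have the same level, then $\Fork(v_0,v_1)$ and $\Switch(v_0,v_1)$ have that level too. Player~1 chooses between $v_0$ and $v_1$ at a fork, and Player~2 does so at a switch.
\end{itemize}
A network that is used several times is stored once.

A \emph{route} is a play that ends with Player~1 complying. A \emph{flow} $f$ assigns a nonnegative weight to each route. Let $|f|$ be the total weight, and let $U(f)$ be the weighted sum of the labels at which the routes end. At a fork or switch, $f$ splits into flows $f_0$ of $v_0$ and $f_1$ of $v_1$. At $\Res_d(v)$, it is also a flow $f'$ of $v$. Define
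\[
W(f)=\begin{cases}
0 & \text{at a port,}\\
W(f')+d\,|f| & \text{at a resistor,}\\
\max\{W(f_0),W(f_1)\} & \text{at a fork,}\\
W(f_0)+W(f_1) & \text{at a switch.}
\end{cases}
\]
Multiplying $f$ by a positive number multiplies $|f|$, $U$, and $W$ by that number.

A plan of Player~2 \emph{agrees} with a route $\omega$ if it makes all of his moves along $\omega$. Fix one such plan $p_\omega$ that punishes at every resistor reached by a history that is not a prefix of $\omega$.

\begin{lemma}\label{lem:dev}
Let $f$ be a flow of a network $v$, and let $D=\lv(v)\,|f|+W(f)$.
\begin{enumerate}
\item[(i)] Every plan $p$ of Player~1 satisfies $\sum_\omega f(\omega)\,u_1(p,p_\omega)\le D$.
\item[(ii)] Some plan $p$ of Player~1 earns at least $\lv(v)$ against every plan of Player~2 and satisfies
\[
\sum_\omega f(\omega)\min\{u_1(p,p_2): p_2\text{ agrees with }\omega\}\ge D.
\]
\end{enumerate}
\end{lemma}
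\begin{proof}
Call a plan \emph{greedy} if it grabs at every port. Since $h\ge1\ge e$, making a plan greedy never lowers $u_1$. For a greedy $p$, let $d(p,\omega)$ be the level of the first fork at which $p$ leaves $\omega$. If there is no such fork, let it be the level of the port at the end of $\omega$.

Levels never decrease along a play, and grabbing and punishing both pay Player~1 the current level. A greedy plan thus earns at least the level of every position it visits. In particular, it always earns at least $\lv(v)$, and it earns at least $d(p,\omega)$ against any plan that agrees with $\omega$. Against $p_\omega$ it earns exactly $d(p,\omega)$: after leaving $\omega$, the play stays at the same level until the first resistor or port, where it ends.

It remains to see that the maximum of $\sum_\omega f(\omega)d(p,\omega)$ over greedy plans is $D$. We use induction on the network. The claim is immediate at a port. At a resistor, neither the maximum nor $D$ changes. At a switch, the plan is chosen independently in the two subtrees, so the maxima add. At a fork, the best plan that starts with move $c\in\{0,1\}$ obtains $\lv(v)|f_{1-c}|+\lv(v)|f_c|+W(f_c)$, and we maximize over $c$.
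\end{proof}

\subsection{Sources and Ladders}
From now on we omit the argument $f$ of $W$ and $U$. For $\rho\in\{1,2\}$, let
\[
X_\rho=\rho W+|f|,\qquad Y_\rho=\rho W-|f|,
\]
and write $X=X_1$ and $Y=Y_1$. An inequality holds \emph{on} $v$ if every flow of $v$ satisfies it.

Let $g=s/d$ with $s,d$ positive integers, and let $h\ge0$. The \emph{conductor} with conductance $g$, level $h$, and label $e$ is a chain of $s-1$ forks that gives Player~1 $s$ ways of reaching $\Res_d(\Port(h+d,e))$. Here $W$ is $d$ times the largest weight of a route. Hence $|f|\le gW$ and $U=e|f|$ on a conductor, and uniform flows attain $|f|=gW$ for every value $W\ge0$.

\begin{lemma}\label{lem:source}
Let $\Lambda\ge5$ and $h\ge0$ be integers, let $\tau=1/(128\Lambda^2)$, and let $e\in\{-1,1\}$. There is a network $S_e$ of level $h$, called a \emph{source}, that has a \emph{full} flow with $(X,Y,U)=(2,\,2e\tau,\,e/2)$. If $b-a\ge1$ and the full flow satisfies $U\le aX+bY$, then this inequality holds on $S_e$.
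\end{lemma}
\begin{proof}
Let $W^*=1+e\tau$ and $\mu^*=1-e\tau$. Let $S_e$ be the fork of two conductors of level $h$. The first has label $e$ and conductance $1/(2W^*)$. The second has label $0$ and conductance $(\mu^*-1/2)/W^*$. The full flow is uniform on each conductor, with $W=W^*$ on both, so its total weight is $\mu^*$.

With $A=a+b$ and $B=b-a$, the inequality reads $U+B|f|\le AW$. Since $B\ge1$, every flow satisfies
\[
U+B|f|=(B+e)|f_0|+B|f_1|\le\frac{e/2+B\mu^*}{W^*}\,W\le AW.
\]
The last step is the hypothesis on the full flow.
\end{proof}

The next gadget multiplies $X$ by an integer and shrinks $Y$ in proportion.

\begin{lemma}\label{lem:ladder}
Let $\lambda\ge5$ be an integer, let $\rho\in\{1,2\}$, and let $v$ be a network of level at least $2$. There is a network $w=\Lad_{\lambda,\rho}(v)$ of level $\lv(v)-2$, called a \emph{ladder}, with the following properties.
\begin{enumerate}
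\item[(i)] If $v$ has a flow with $(X_\rho,Y_\rho,U)=(x,y,u)$, then $w$ has a flow with $(X,Y,U)=(\lambda x,\,y/(\lambda\rho),\,u)$.
\item[(ii)] Let $t\in\mathbb{R}$ and $|a|\le b$. If $tU\le aX_\rho+bY_\rho$ holds on $v$, then $tU\le(a/\lambda)X+\lambda\rho\,bY$ holds on $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
To \emph{shunt} a network by $g$ means to take its fork with a conductor of the same level, conductance $g$, and label $0$. A flow extends through a shunt by giving the conductor the uniform flow with the same $W$. This extension leaves $U$ unchanged, and so does applying $\Res_1$. On the column vector $(W,|f|)$, the two operations act by the matrices
\[
C_g=\begin{pmatrix}1&0\\ g&1\end{pmatrix}\qquad\text{and}\qquad R=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
The map required in (i) has the matrix
\[
\begin{pmatrix}k_1&k\\ k_3&k_2\end{pmatrix}
=\frac12\begin{pmatrix}\lambda\rho+1/\lambda&\ \lambda-1/(\lambda\rho)\\ \lambda\rho-1/\lambda&\ \lambda+1/(\lambda\rho)\end{pmatrix},
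\]
whose determinant is $1$. Since $k>2$ and $k_1,k_2>k$, the numbers
\[
g_1=\frac{k_1-k+1}{k},\qquad g_2=k-2,\qquad g_3=\frac{k_2-k+1}{k}
\]
are positive. Obtain $w$ from $v$ by shunting by $g_1$, applying $\Res_1$, shunting by $g_2$, applying $\Res_1$, and shunting by $g_3$. We have
\[
RC_{g_2}R=\begin{pmatrix}k-1&k\\k-2&k-1\end{pmatrix}.
\]
It follows that $C_{g_3}RC_{g_2}RC_{g_1}$ has first row $(k_1,k)$ and lower right entry $k_2$. Its determinant is $1$, so its remaining entry is $k_3$. This proves (i).

For (ii), write the hypothesis as $tU\le AW-B|f|$, where $A=\rho(a+b)\ge0$ and $B=b-a\ge0$. We carry this inequality through the five operations. After $\Res_1$, it holds with the coefficients $(A,\,B+A)$. After a shunt by $g$, let $f_0$ be the part of a flow $f$ in the old network. Then $W(f_0)\le W(f)$ and $|f|\le|f_0|+gW(f)$. Since $A,B\ge0$, the inequality holds with the coefficients $(A+gB,\,B)$.

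In both cases the coefficients stay nonnegative, and the new linear form is the old one composed with $R^{-1}$ or $C_g^{-1}$. The final form is therefore $aX_\rho+bY_\rho$ composed with the inverse of the map in (i), which is $(a/\lambda)X+\lambda\rho\,bY$.
\end{proof}

Suppose that $\lambda\le\Lambda$. All the conductances in Lemmas~\ref{lem:source} and~\ref{lem:ladder} then have numerator and denominator $O(\Lambda^2)$. A source or a ladder thus adds $O(\Lambda^2)$ positions and $O(\Lambda^2)$ plays, and the levels of its new ports exceed its own level by $O(\Lambda^2)$.

\subsection{Encoding a Quantified Formula}
Let $\Phi$ be a quantified Boolean formula in prenex conjunctive normal form, with $\nu\ge1$ variables and $m\ge1$ clauses. Each clause has at most three literals, on distinct variables. Deciding whether $\Phi$ is true is \textsf{PSPACE}-complete \citep{sm}.

Append two innermost existential \emph{slack} variables for each clause. This gives a prefix $Q_1x_1\cdots Q_Nx_N$ with $N=\nu+2m\ge3$. Let $\pi_1<\dots<\pi_m$ be the first $m$ primes, and let $\Lambda=5\pi_m$. For $c\in\{0,1\}$, set $\lambda_{j,c,i}=5\pi_i$ if $x_j=c$ makes a literal of clause $i$ true, or if $x_j$ is a slack variable of clause $i$ and $c=1$. Otherwise, set $\lambda_{j,c,i}=5$. Let
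\[
P_{j,c}=\prod_{i=1}^m\lambda_{j,c,i},\qquad T=5^{Nm}\prod_{i=1}^m\pi_i^3 .
\]
The slack variables of a clause can bring its count of true literals to exactly three if and only if that count is positive. By unique factorization,
\[
\Phi\text{ is true}\iff Q_1x_1\cdots Q_Nx_N:\ \prod_{j=1}^N P_{j,x_j}=T .
\]
For $0\le j\le N$ and a positive integer $z$, call $(j,z)$ \emph{winning} if
\[
Q_{j+1}x_{j+1}\cdots Q_Nx_N:\ z\prod_{l>j}P_{l,x_l}=T,
\]
and \emph{losing} otherwise. Thus $\Phi$ is true exactly when $(0,1)$ is winning. Let $r_j$ be the number of universal quantifiers among $Q_{j+1},\dots,Q_N$, and let $r=r_0$.

We build networks $v_N,\dots,v_0$. The network $v_N$ is the source $S_1$ of level $2Nm+2r$. Given $v_j$, obtain $w_{j,c}$ by applying to it the $m$ ladders with parameters $(\lambda_{j,c,i},1)$, one after another. Then set
\[
v_{j-1}=\begin{cases}
\Switch(w_{j,0},w_{j,1})&\text{if }Q_j=\exists,\\
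\Lad_{5,2}\big(\Fork(w_{j,0},w_{j,1})\big)&\text{if }Q_j=\forall.
\end{cases}
\]
The network $v_0$ has level $0$. Finally, define
\[
a_j(z)=\frac{z}{8\cdot5^{r_j}\,T},\qquad
b_j(z)=\frac{16\Lambda^2\,10^{r_j}\,T}{z},\qquad
\eta_j(z)=\begin{cases}0&\text{if $(j,z)$ is winning,}\\ 4^{-r_j}(T+1)^{-2}&\text{otherwise.}\end{cases}
\]
Note that $a_j(z)\,b_j(z)\ge2\Lambda^2$ and $\eta_j(z)\le1/2$.

\begin{lemma}\label{lem:formula}
For every $0\le j\le N$ and every positive integer $z$:
\begin{enumerate}
\item[(i)] if $(j,z)$ is winning, then $v_j$ has a flow with $(X,Y,U)=\big(\tfrac1{4a_j(z)},\tfrac1{4b_j(z)},\tfrac12\big)$;
\item[(ii)] the inequality $U\le(1-\eta_j(z))\,a_j(z)\,X+b_j(z)\,Y$ holds on $v_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are proved by downward induction on $j$.

(i) If $(N,z)$ is winning, then $z=T$, and the full flow of $S_1$ is as required. For the inductive step, suppose that $(j,zP_{j,c})$ is winning. Lemma~\ref{lem:ladder}(i), applied $m$ times, gives a flow of $w_{j,c}$ with
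\[
(X,Y,U)=(x,y,\tfrac12),\qquad x=\frac1{4a_j(z)},\quad y=\frac1{4b_j(z)}.
\]
Now let $(j-1,z)$ be winning. If $Q_j=\exists$, such a flow exists for some $c$, and we use it at the switch. If $Q_j=\forall$, it exists for both values of $c$. The two flows have the same $W$, so together they give $(X_2,Y_2,U)=(2x,2y,1)$ at the fork. Passing through the ladder and halving the flow gives $(X,Y,U)=(5x,\,y/10,\,1/2)$, as required.

(ii) We begin with two observations. First, $Y\ge0$ holds on $S_1$, whose conductances sum to less than $1$. A switch preserves this inequality, a fork turns it into $Y_2\ge0$, and a ladder turns $Y_\rho\ge0$ into $Y\ge0$ by Lemma~\ref{lem:ladder}(ii) with $t=a=0$. Hence $Y\ge0$ holds on every $v_j$ and on every ladder of the construction. Since labels are at most $1$, these networks also satisfy $U\le|f|\le X/2$. On each of them, therefore,
\begin{equation}\label{eq:crude}
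U\le(1-\eta)aX+bY\qquad\text{whenever } a\ge1,\ b\ge0,\ 0\le\eta\le\tfrac12 .
\end{equation}

Second, let $w=\Lad_{\lambda,\rho}(v)$ be a ladder of the construction. Let $a,b>0$ satisfy $ab\ge2\Lambda^2$, and let $0\le\eta\le1/2$. Then
\begin{equation}\label{eq:transfer}
U\le(1-\eta)\lambda a\,X_\rho+\frac{b}{\lambda\rho}\,Y_\rho\ \text{ on }v
\quad\Longrightarrow\quad
U\le(1-\eta)aX+bY\ \text{ on }w .
\end{equation}
If $a\ge1$, this follows from \eqref{eq:crude}. If $a<1$, then $\lambda a<\Lambda<b/(\lambda\rho)$, and Lemma~\ref{lem:ladder}(ii) applies.

For the base case, let $a=a_N(z)$, $b=b_N(z)$, and $\eta=\eta_N(z)$. If $a\ge1$, we use \eqref{eq:crude}. Otherwise $b>2\Lambda^2$, and by Lemma~\ref{lem:source} it suffices to check the full flow. For that flow,
\[
(1-\eta)aX+bY-U=\frac14\Big((1-\eta)\frac zT+\frac Tz-2\Big)=\frac{z}{4T}\Big(\Big(1-\frac Tz\Big)^2-\eta\Big).
\]
This is zero if $z=T$. For every other positive integer $z$ it is nonnegative, because $|1-T/z|\ge1/(T+1)$.

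For the inductive step, let $a=a_j(z)$, $b=b_j(z)$, and $\eta^c=\eta_j(zP_{j,c})$. The hypothesis for $(j,zP_{j,c})$ says that $U\le(1-\eta^c)P_{j,c}\,aX+(b/P_{j,c})Y$ on $v_j$. We apply \eqref{eq:transfer} $m$ times with $\rho=1$, noting that the product $ab$ is the same in each application. This gives
\begin{equation}\label{eq:branch}
U\le(1-\eta^c)aX+bY\quad\text{on }w_{j,c},\qquad c\in\{0,1\}.
\end{equation}
Suppose that $Q_j=\exists$. The quantities $X$, $Y$, and $U$ are additive at a switch, $X$ is nonnegative, and $\eta_{j-1}(z)=\min\{\eta^0,\eta^1\}$. The claim follows by adding the two inequalities.

Suppose that $Q_j=\forall$, and let $f$ be a flow of the fork. Since $X(f_c)\ge W(f_c)$ and $W(f_c)\le W(f)$, inequality \eqref{eq:branch} yields
\[
U(f_c)\le(a+b-\eta^c a)\,W(f)-(b-a)\,|f_c| .
\]
We add these for $c=0,1$ and use $X_2\le4W$, which is equivalent to $Y_2\ge0$:
\[
U\le aX_2+bY_2-(\eta^0+\eta^1)\,aW\le\Big(1-\frac{\eta^0+\eta^1}{4}\Big)aX_2+bY_2 .
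\]
We have $\eta_{j-1}(z)=\max\{\eta^0,\eta^1\}/4$, $a_{j-1}(z)=a/5$, and $b_{j-1}(z)=10b$. One more application of \eqref{eq:transfer}, with $\lambda=5$ and $\rho=2$, proves the claim.
\end{proof}

The flow in part (i) is described by numbers with polynomially many digits, whereas our payoffs must be small integers. We cancel these numbers against a mirror image of the network. For the rest of this section, let
\[
a=a_0(1),\qquad b=b_0(1),\qquad \gamma=4^{-r}(T+1)^{-2}a ,
\]
so that $0<\gamma<a<1<b$.

\begin{lemma}\label{lem:top}
A network $v^*$ of level $-1$ with the following properties can be built from $\Phi$ in polynomial time.
\begin{enumerate}
\item[(i)] If $\Phi$ is true, then $v^*$ has a flow with $|f|=W=1$ and $U=0$.
\item[(ii)] If $\Phi$ is false, then $\frac\gamma2|f|\le2b\,(W-|f|)-U$ holds on $v^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $N\ge3$, the number $T$ is a product of $Nm$ factors from $\{5,5\pi_1,\dots,5\pi_m\}$. Start from the source $S_{-1}$ of level $2Nm+2r$ and apply $\Lad_{\lambda,1}$ for each of these factors $\lambda$. Then apply the operation $v\mapsto\Lad_{5,2}(\Fork(v,v))$ a total of $r$ times. The result is a network $\bar v$ of level $0$.

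Consider the following statement about a network and numbers $0<a'\le b'$:
\begin{quote}
the inequality $U\le-a'X+b'Y$ holds on the network, and some flow has $(X,Y,U)=\big(\frac1{4a'},-\frac1{4b'},-\frac12\big)$.
\end{quote}
By Lemma~\ref{lem:source}, it is true of $S_{-1}$ with $(a',b')=(1/8,16\Lambda^2)$. By Lemma~\ref{lem:ladder}, it remains true after $\Lad_{\lambda,1}$, with the pair $(a'/\lambda,\lambda b')$. On $\Fork(v,v)$ we get $U\le-a'X_2+b'Y_2$, because the coefficient $b'-a'$ of $W$ is nonnegative. Placing half of the special flow on each branch gives $(X_2,Y_2,U)$ its three prescribed values. After $\Lad_{5,2}$, the statement is therefore true with the pair $(a'/5,10b')$. Hence it is true of $\bar v$ with the pair $(a,b)$.

Let $v^*=\Fork(\Res_1(v_0),\Res_1(\bar v))$. A flow $f$ of $v^*$ consists of a flow $f_0$ of $v_0$ and a flow $f_1$ of $\bar v$, and
\[
W(f)=\max\{X(f_0),X(f_1)\}\ge|f|/2 .
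\]

If $\Phi$ is true, take $f_0$ from Lemma~\ref{lem:formula}(i) and let $f_1$ be the special flow of $\bar v$. They have the same $X$, opposite $Y$, and opposite $U$. Since $|f_c|=(X(f_c)-Y(f_c))/2$, we get $|f|=W(f)=1/(4a)$ and $U(f)=0$. Rescaling proves (i).

If $\Phi$ is false, substitute $Y(f_c)=X(f_c)-2|f_c|$ in Lemma~\ref{lem:formula}(ii) and in the inequality for $\bar v$. As $X(f_c)\le W(f)$, we obtain
\[
U(f_0)\le(a-\gamma+b)\,W(f)-2b|f_0|,\qquad U(f_1)\le(b-a)\,W(f)-2b|f_1| .
\]
The sum is $U\le2b(W-|f|)-\gamma W$. Together with $W\ge|f|/2$, this proves (ii).
\end{proof}

\subsection{Negative Result}
We complete the game by letting Player~2 refuse to take part.

\begin{theorem}\label{th:hard}
From a quantified formula $\Phi$, one can compute in polynomial time a rational $\varepsilon\in(0,1/2)$ and a graph game with $n$ positions and integer payoffs of magnitude $O(n)$, with the following properties. Every leaf has welfare at most $0$. At the root, Player~2 has a move \emph{Out} that ends the game with welfare $-1$. Moreover:
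\begin{enumerate}
\item[(i)] if $\Phi$ is true, then some NFCCE has welfare $0$;
\item[(ii)] if $\Phi$ is false, then every NFCCE plays \emph{Out} with probability $1$, and every $\varepsilon$-NFCCE plays it with probability at least $1/2$.
\end{enumerate}
In particular, \textsf{Gap-NFCCE-SW} is \textsf{PSPACE}-hard, and so is computing the optimal welfare of an NFCCE of a graph game.
\end{theorem}
\begin{proof}
Let $M$ be the largest level in $v^*$. Set $K=2M+3$ and $\varepsilon=\gamma/(16b)$. At the root, Player~2 either plays \emph{Out}, with payoffs $(-1,0)$, or enters. If he enters, he picks one of two \emph{doors}, both of which lead to the same position. There Player~1 either \emph{vetoes}, with payoffs $(-1,-K)$, or continues to $v^*$.

The game contains two sources and $O(Nm)$ ladders, so $n=O(Nm\Lambda^2)$. Also $M=O(Nm+\Lambda^2)$. This is $O(n)$, because there are at least $Nm$ ladders and each source has $\Omega(\Lambda^2)$ positions. The number $\varepsilon$ has $O(Nm\log\Lambda)$ bits. Call a play \emph{bad} if it ends with a veto, a punishment, or a grab. Bad plays have negative welfare, and plays that end with compliance have welfare $0$.

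(i) Let $f$ be the flow of Lemma~\ref{lem:top}(i). The mediator draws a route $\omega$ according to $f$ and, independently, a uniformly random door. Player~2 is told to enter, take that door, and play $p_\omega$. Player~1 is told to follow $\omega$ behind that door and to veto behind the other. All remaining moves are fixed arbitrarily. Both players have expected payoff $0$, since $U(f)=0$.

If Player~2 deviates to \emph{Out}, he gets $0$. Any other fixed plan meets a veto with probability $1/2$, so it earns at most $(1-K)/2<0$. Now consider a deviation of Player~1 and condition on the door. Vetoing earns $-1$. By Lemma~\ref{lem:dev}(i), continuing earns at most $-|f|+W(f)=0$. The distribution is thus an NFCCE.

(ii) Let $\sigma$ be an $\varepsilon'$-NFCCE, where $\varepsilon'\ge0$. Let $o$ be the probability of \emph{Out} and $q$ the probability of a bad play. The probabilities of the remaining plays form two flows of $v^*$, one behind each door. Let $s$, $U$, and $W$ be the sums of $|f|$, $U(f)$, and $W(f)$ over these two flows. Then $o+q+s=1$.

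Player~2 earns $-U-Kq$, and he could earn $0$ by playing \emph{Out}. Therefore
\begin{equation}\label{eq:p2}
U\le\varepsilon'-Kq .
\end{equation}
Player~1 earns at most $-o+U+Mq$. Suppose that she instead never vetoes and, behind each door, uses the plan of Lemma~\ref{lem:dev}(ii) for the flow behind that door. When the recommended play is \emph{Out} or bad, she gets at least $-1$. When it follows a route, the plan of Player~2 agrees with that route, so these events contribute at least $-s+W$ in total. Her deviation earns at least $-o-q-s+W$, and therefore
\begin{equation}\label{eq:p1}
W-s\le U+(M+1)q+\varepsilon' .
\end{equation}
We sum Lemma~\ref{lem:top}(ii) over the two flows and then use \eqref{eq:p1} and \eqref{eq:p2}:
\begin{align*}
\tfrac\gamma2\,s&\le2b(W-s)-U\\
&\le(2b-1)U+2b(M+1)q+2b\varepsilon'\\
&\le4b\varepsilon'-\big((2b-1)K-2b(M+1)\big)\,q .
\end{align*}
Since $2b-1\ge b$, the factor in front of $q$ is at least $b\ge\gamma/2$. Hence $1-o=s+q\le8b\varepsilon'/\gamma$. Taking $\varepsilon'=0$ and $\varepsilon'=\varepsilon$ proves (ii).

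Finally, set $\theta=0$. If $\Phi$ is true, the instance must be accepted. If $\Phi$ is false, every $\varepsilon$-NFCCE has welfare at most $-1/2<-\varepsilon$, so it must be rejected.
\end{proof}

\begin{corollary}\label{cor:apx}
For every fixed positive integer $k$, it is \textsf{PSPACE}-hard to approximate the optimal welfare of an exact NFCCE of a graph game within a factor $n^k$. This holds even if the payoffs are nonnegative integers of magnitude $O(n^{k+1})$.
\end{corollary}
\begin{proof}
Only the plan of Player~2 determines whether \emph{Out} is played, so the payoff of Player~1 at that leaf affects neither gain. Change it to $-n^kK$. Then add $n^kK$ to all her payoffs and $K$ to all those of Player~2. The equilibria are unchanged, and all payoffs are nonnegative. The optimal welfare is $(n^k+1)K$ if $\Phi$ is true and $K$ otherwise.
\end{proof}

\begin{corollary}\label{cor:eth}
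Under ETH, there is a constant $\kappa>0$ such that no algorithm solves \textsf{Gap-NFCCE-SW} in time $|L|^{\kappa}$ times a polynomial in the input size. The same holds for computing the optimal welfare exactly.
\end{corollary}
\begin{proof}
By the sparsification lemma \citep{ipz}, ETH gives a constant $\kappa'>0$ such that 3-\textsf{SAT} with $\nu$ variables and $m$ clauses cannot be solved in time $2^{\kappa'(\nu+m)}\operatorname{poly}(\nu,m)$. Apply Theorem~\ref{th:hard} with all quantifiers existential. The network $v_{j-1}$ has at most twice as many plays as $v_j$, plus $O(m\Lambda^2)$. Since $r=0$, the network $\bar v$ has polynomially many plays. Thus $|L|\le2^{\nu+2m}\operatorname{poly}(\nu,m)$, and we can take $\kappa=\kappa'/2$.
\end{proof}

\section{A Polynomial-Space Algorithm}
We now match the lower bound. The dual program of \citet{ccg} has one variable per sequence, which is too many to store. We show that a rounded solution can be searched for one branch of the tree at a time.

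\begin{theorem}\label{th:space}
\textsf{Gap-NFCCE-SW} can be solved in polynomial space. Hence it is \textsf{PSPACE}-complete.
\end{theorem}
\begin{proof}
After scaling the payoffs, $\theta$, and $\varepsilon$ by a common factor, the payoffs are integers of magnitude at most some integer $C\ge1$. Let $H=\lceil4C/\varepsilon\rceil$ and
\[
V=\max_\sigma\Big(\mathrm{SW}(\sigma)-H\sum_{i}\max\{\mathrm{gain}_i(\sigma),0\}\Big).
\]
If some NFCCE has welfare at least $\theta$, then $V\ge\theta$. Since an NFCCE exists, we always have $V\ge-2C$. A maximizer thus has both gains at most $4C/H\le\varepsilon$, and its welfare is at least $V$. It therefore suffices to compute a number $V'\in[V,V+\varepsilon]$ and to accept if and only if $V'\ge\theta$.

A \emph{weighting} $\beta_i$ for player $i$ assigns a nonnegative number to each node of $\Gamma(G)$. At her own nodes, the number is the sum of those of the two children. At the opponent's nodes, it equals that of each child. Let $\alpha_i$ be the number at the root. Weightings are the nonnegative multiples of realization plans \citep{vs}. Write $u_i(\beta_i,p_{-i})$ for the sum of $\beta_i(\ell)u_i(\ell)$ over the leaves $\ell$ that are consistent with $p_{-i}$. By the minimax theorem,
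\begin{equation}\label{eq:dual}
V=\min_{\beta_1,\beta_2:\ \alpha_1,\alpha_2\le H}\ \max_{p_1,p_2}\ \sum_i\big((1+\alpha_i)\,u_i(p_1,p_2)-u_i(\beta_i,p_{-i})\big).
\end{equation}

Let $\delta=1/(2^nH)$, and let $V'$ be the same minimum over weightings whose entries are multiples of $\delta$. A weighting is determined by its values at the leaves. By Carath\'eodory's theorem, it is a nonnegative combination of at most $|L|+1\le2^n$ pure realization plans. Rounding the coefficients down to multiples of $\delta$, for both players, changes the sum in \eqref{eq:dual} by at most $4C\,2^n\delta\le\varepsilon$. Hence $V\le V'\le V+\varepsilon$.

Fix two weightings and a node $x$, and consider the subtree below $x$. Let $J_i(x)$ be the minimum of $u_i(\beta_i,p_{-i})$ in this subtree. Let $F(x)$ be the inner maximum of \eqref{eq:dual} in this subtree, with $\alpha_1,\alpha_2$ still taken from the root. At a leaf, $J_i=\beta_iu_i$ and $F=\sum_i(1+\alpha_i-\beta_i)u_i$. At a node of player $i$ with children $x_0,x_1$,
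\begin{equation}\label{eq:rec}
\begin{gathered}
J_i(x)=J_i(x_0)+J_i(x_1),\qquad J_{-i}(x)=\min_{c}J_{-i}(x_c),\\
F(x)=\max_c\big(F(x_c)-J_i(x_{1-c})\big).
\end{gathered}
\end{equation}
The last equation holds because, once $p_i$ selects $x_c$, the other subtree affects only the term $u_i(\beta_i,p_{-i})$. For rounded weightings, all these numbers are multiples of $\delta$ of magnitude $O(HC)$, so they have polynomially many bits.

Fix $\alpha_1,\alpha_2$ and consider the following question. Given a position, two weights for it, and a triple $(J_1,J_2,F)$, can the weights be extended to rounded weightings of the subtree so as to produce this triple? At a sink, we check it directly. At any other position, we try every split of the owner's weight and every pair of triples for the children that satisfies \eqref{eq:rec}, and we recurse on both children. The recursion has depth at most $n$, and each call stores polynomially many bits. Trying all $\alpha_1,\alpha_2$ and all triples at the root, and keeping the least attainable $F$, gives $V'$ in polynomial space. Hardness follows from Theorem~\ref{th:hard}.
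\end{proof}

\section{Discussion}
The tractability of optimal NFCCEs in two-player games without chance depends on the game being written as a tree. Once identical subtrees are merged, the problem is \textsf{PSPACE}-hard, even though the game has no hidden moves and no large numbers. Since small nonnegative payoffs can be paid out one unit at a time, the hardness also applies to history-dependent coarse correlated equilibria of deterministic, turn-based, finite-horizon Markov games with rewards in $\{0,1\}$.

Our reduction needs the incentive constraints to hold exactly or up to an exponentially small error. It gives no lower bound when $\varepsilon$ is inverse polynomial. Two further questions remain. The exact threshold problem lies in \textsf{EXP}, by running the algorithm of \citet{ccg} on the unfolded tree, and we do not know whether it lies in \textsf{PSPACE}. We also do not know the best exponent of $|L|$ in Corollary~\ref{cor:eth}.

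\begin{thebibliography}{99}\small

\bibitem[Anagnostides et~al.(2026)]{markov}
I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. 2026. Normal-form correlation in Markov games. arXiv:2610.03621.

\bibitem[Aumann(1974)]{aumann}
R.~J. Aumann. 1974. Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics} 1(1).

\bibitem[Barman and Ligett(2015)]{bl}
S.~Barman and K.~Ligett. 2015. Finding any nontrivial coarse correlated equilibrium is hard. In \emph{EC}. arXiv:1504.06314.

\bibitem[Celli, Coniglio, and Gatti(2019)]{ccg}
A.~Celli, S.~Coniglio, and N.~Gatti. 2019. Computing optimal coarse correlated equilibria in sequential games. arXiv:1901.06221.

\bibitem[Celli, Marchesi, Bianchi, and Gatti(2019)]{cmbg}
A.~Celli, A.~Marchesi, T.~Bianchi, and N.~Gatti. 2019. Learning to correlate in multi-player general-sum sequential games. In \emph{NeurIPS}. arXiv:1910.06228.

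\bibitem[Cheval et~al.(2025)]{chps}
V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. 2025. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

\bibitem[Daskalakis, Golowich, and Zhang(2023)]{dgz}
C.~Daskalakis, N.~Golowich, and K.~Zhang. 2023. The complexity of Markov equilibrium in stochastic games. In \emph{COLT}. arXiv:2204.03991.

\bibitem[Farina, Bianchi, and Sandholm(2020)]{fbs}
G.~Farina, T.~Bianchi, and T.~Sandholm. 2020. Coarse correlation in extensive-form games. In \emph{AAAI}. arXiv:1908.09893.

\bibitem[Farina and Sandholm(2020)]{fs}
G.~Farina and T.~Sandholm. 2020. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. In \emph{NeurIPS}. arXiv:2009.04336.

\bibitem[Fearnley and Jurdzi\'nski(2013)]{fj}
J.~Fearnley and M.~Jurdzi\'nski. 2013. Reachability in two-clock timed automata is PSPACE-complete. In \emph{ICALP}. arXiv:1302.3109.

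\bibitem[Foster, Golowich, and Kakade(2023)]{fgk}
D.~J. Foster, N.~Golowich, and S.~M. Kakade. 2023. Hardness of independent learning and sparse equilibrium computation in Markov games. In \emph{ICML}. arXiv:2303.12287.

\bibitem[Garey and Johnson(1979)]{gj}
M.~R. Garey and D.~S. Johnson. 1979. \emph{Computers and Intractability}. Freeman.

\bibitem[Haase and Kiefer(2015)]{hk}
C.~Haase and S.~Kiefer. 2015. The odds of staying on budget. In \emph{ICALP}. arXiv:1409.8228.

\bibitem[Impagliazzo, Paturi, and Zane(2001)]{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. 2001. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63(4).

\bibitem[Moulin and Vial(1978)]{moulin}
H.~Moulin and J.-P. Vial. 1978. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7.

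\bibitem[Stockmeyer and Meyer(1973)]{sm}
L.~J. Stockmeyer and A.~R. Meyer. 1973. Word problems requiring exponential time. In \emph{STOC}.

\bibitem[Travers(2006)]{travers}
S.~Travers. 2006. The complexity of membership problems for circuits over sets of integers. \emph{Theoretical Computer Science} 369.

\bibitem[von Stengel(1996)]{vs}
B.~von Stengel. 1996. Efficient computation of behavior strategies. \emph{Games and Economic Behavior} 14(2).

\bibitem[von Stengel and Forges(2008)]{vsf}
B.~von Stengel and F.~Forges. 2008. Extensive-form correlated equilibrium: Definition and computational complexity. \emph{Mathematics of Operations Research} 33(4).

\bibitem[Zhang, Farina, Celli, and Sandholm(2022)]{zfcs}
B.~H. Zhang, G.~Farina, A.~Celli, and T.~Sandholm. 2022. Optimal correlated equilibria in general-sum extensive-form games: Fixed-parameter algorithms, hardness, and two-sided column-generation. In \emph{EC}. arXiv:2203.07181.

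\bibitem[Zhang, Cheng, and Conitzer(2023)]{zcc}
H.~Zhang, Y.~Cheng, and V.~Conitzer. 2023. Efficiently solving turn-taking stochastic games with extensive-form correlation. In \emph{EC}. arXiv:2412.16934.

\end{thebibliography}
\end{document}
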